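# Tight Dimension Dependence for Sign-Based Momentum Methods: From Deterministic to Unbiased Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang et al. (2025) analyze two ways of turning a momentum vector into a one-bit update. Signum takes its sign, and MVSM-v2 takes an unbiased random sign whose radius $R$ bounds all stochastic gradients. These are the two ends of one family of algorithms. We ask how the cost of reaching $\|\nabla f\|_2\le\epsilon$ in dimension $d$ depends on $R$, and show that the best radius lies in between.

In units of the SGD complexity $L\Delta\sigma^2\epsilon^{-4}$, Signum costs $\Theta(d^2)$. The lower bound holds even in the $l_\infty$-norm, for every prescribed schedule of learning rates, momentum parameters and batch sizes. With optimally tuned constant parameters, the cost is $\Theta((\epsilon/R)^{3/2})$ for $\epsilon/d\le R\le\epsilon$, $\Theta(1)$ for $\epsilon\le R\le\sigma/\sqrt d$, and $\Theta(dR^2/\sigma^2)$ for larger $R$. For $0<R<\epsilon/d$, our bounds differ by a factor of at most $\mathcal O(\sqrt d)$. In particular, a suitable radius improves the earlier Euclidean rate $\mathcal O(d^{1/4}T^{-1/4})$ to $\mathcal O(T^{-1/4}+d^{1/2}T^{-1/2})$, without bounded gradients or error feedback.

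## 1 Introduction

We consider the problem
$$\min_{\mathbf x\in\mathbb R^d}f(\mathbf x),$$
where $f$ is $L$-smooth, the initial optimality gap is at most $\Delta$, and gradients are observed through unbiased estimates of variance at most $\sigma^2$. For small $\epsilon$, SGD reaches $\mathbb E\|\nabla f\|_2\le\epsilon$ with $\mathcal O(L\Delta\sigma^2\epsilon^{-4})$ samples in every dimension (Ghadimi & Lan, 2013). No method has a better dimension-free guarantee (Arjevani et al., 2023).

Sign-based momentum methods keep a moving average $\mathbf v_t$ of stochastic gradients and move every coordinate by $\pm\eta$. The basic example is Signum (Bernstein et al., 2018):
$$\mathbf x_{t+1}=\mathbf x_t-\eta\operatorname{sign}(\mathbf v_t).$$
Jiang et al. (2025) prove that it converges at the rate $\mathcal O(d^{1/2}T^{-1/4})$ in the $l_1$-norm. They attribute the factor $d^{1/2}$ to that norm, noting that $\|\nabla f\|_1\approx\sqrt d\,\|\nabla f\|_2$ in experiments. This leaves room for Signum to be as fast as SGD in the $l_2$-norm.

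To handle heterogeneous workers, the same paper uses an unbiased random sign $\mathrm S_R$, with $R$ equal to a uniform bound $G$ on the stochastic gradients. The resulting method, MVSM-v2, has the rate $\mathcal O(d^{1/4}T^{-1/4})$ in the $l_2$-norm. For a single worker, both methods take the form
$$\mathbf x_{t+1}=\mathbf x_t-\eta\operatorname{sign}(\mathbf v_t+R\mathbf u_t),\qquad \mathbf u_t\sim\mathrm{Unif}[-1,1]^d,\tag{1}$$
with $R=0$ and $R=G$, respectively. The noisier method thus has the better Euclidean guarantee, although it was designed for another purpose. This suggests a question: *is a random sign really faster than the exact sign, and how much randomness is best?*

The table gives the answer for $d\ge15$ and $C_0d\epsilon^2\le\sigma^2\le L\Delta$, where $C_0$ is an absolute constant.

| Radius | Complexity divided by $L\Delta\sigma^2\epsilon^{-4}$ |
|---|---|
| $R=0$ (Signum) | $\Theta(d^2)$ |
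| $0<R<\epsilon/d$ | $\Omega(d^{3/2})$ and $\mathcal O(\min\{\sqrt d\,\epsilon/R,\ d^2\})$ |
| $\epsilon/d\le R\le\epsilon$ | $\Theta((\epsilon/R)^{3/2})$ |
| $\epsilon\le R\le\sigma/\sqrt d$ | $\Theta(1)$ |
| $R\ge\sigma/\sqrt d$ | $\Theta(dR^2/\sigma^2)$ |

Our contributions are as follows.

- We prove that Signum needs $\Omega(d^2\epsilon^{-4})$ samples even to make the largest partial derivative small. Its rate $d^{1/2}T^{-1/4}$ is therefore tight in every $l_p$-norm.
- We analyze (1) for every radius, allowing the momentum to exceed $R$. For $\epsilon\le R\le\sigma/\sqrt d$, the method has the complexity of SGD.
- We prove matching lower bounds for all $R\ge\epsilon/d$. Together with the bound for smaller radii, they show that this window is, up to constants, the only one in which the method matches SGD.

## 2 Related Work

We first discuss deterministic signs and then randomized ones.

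### 2.1 SignSGD and Its Lower Bounds

Bernstein et al. (2018) analyze signSGD and Signum with large batches. Sun et al. (2023) show that momentum permits a constant batch size, with the $l_1$ rate $\mathcal O(dT^{-1/4})$. Jiang et al. (2025) reduce this to $\mathcal O(d^{1/2}T^{-1/4})$, and Dong et al. (2024) obtain the same order for Lion.

The closest lower bounds are those of Tao et al. (2026a,b). They establish tight $l_1$ rates under $l_\infty$-smoothness, and the second paper covers Signum with a fixed learning rate and momentum parameter. An $l_1$ lower bound of order $d^{1/2}T^{-1/4}$ implies only the order $T^{-1/4}$ in the $l_2$-norm, so it does not separate Signum from SGD there. Drori & Shamir (2020) give algorithm-specific lower bounds for SGD itself.

Our constructions use several earlier ideas. Skewed noise can reverse a sign method (Karimireddy et al., 2019) and biases clipping (Koloskova et al., 2023). The oracle that reveals a derivative only rarely is from Arjevani et al. (2023). Hiding an oscillating gradient from the momentum follows Tao et al. (2026b).

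### 2.2 Sign-Based Methods with Randomized Signs

Chen et al. (2020) and Jin et al. (2020) randomize signs to cope with heterogeneous data. The latter also suggest truncating probabilities that fall outside $[0,1]$, as (1) does. Safaryan & Richtárik (2021) scale the radius with the norm of the momentum and obtain $\mathcal O(d^{1/2}T^{-1/4})$. Yu et al. (2026) use running maxima as radii for nonsmooth problems. Chen & Wang (2026) add annealed Gaussian noise before the sign. Jiang et al. (2026) improve the dependence on $T$ by variance reduction, under mean-squared smoothness.

A dimension-free leading term is known for error feedback (Karimireddy et al., 2019), which stores the compression residual and rescales the signs. Smooth substitutes for the sign (Feoktistov et al., 2026) give up one-bit updates. To our knowledge, the dependence of (1) on $R$ has not been determined before.

## 3 Randomized SignSGD with Momentum Updates

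This section states the assumptions and the upper bounds. We write $\|\cdot\|$ for the $l_2$-norm and set $\operatorname{sign}(0)=1$. The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$.

### 3.1 Assumptions

**Assumption 1.** The initial point satisfies $f(\mathbf x_1)-\inf f\le\Delta$.

**Assumption 2** ($l_2$-smoothness). For all $\mathbf x,\mathbf y$, we have $\|\nabla f(\mathbf x)-\nabla f(\mathbf y)\|\le L\|\mathbf x-\mathbf y\|$.

**Assumption 3** (Bounded variance). Each oracle call draws an independent sample $\xi$ and returns a vector $\mathbf g(\mathbf x;\xi)$ with
$$\mathbb E\,\mathbf g(\mathbf x;\xi)=\nabla f(\mathbf x),\qquad\mathbb E\|\mathbf g(\mathbf x;\xi)-\nabla f(\mathbf x)\|^2\le\sigma^2.$$

**Remark:** An *instance* is a pair $(f,\mathbf g)$ satisfying these assumptions. The oracle has no memory. As in Arjevani et al. (2023), $\mathbf g(\cdot\,;\xi)$ need not be a gradient field.

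### 3.2 Convergence Guarantees for Every Radius

**Definition 3.1.** For $R\ge0$ and $\mathbf v\in\mathbb R^d$, let $\mathrm S_R(\mathbf v)=\operatorname{sign}(\mathbf v+R\mathbf u)$, where $\mathbf u$ is uniform on $[-1,1]^d$.

**Remark:** For $R>0$, the mean of $\mathrm S_R(\mathbf v)$ is $\phi(\mathbf v)$, where $\phi(v)=\max\{-1,\min\{1,v/R\}\}$ acts on each coordinate. When $\|\mathbf v\|_\infty\le R$, this is the unbiased sign used by Jiang et al. (2025).

> **Algorithm 1** Signum with radius $R$
>
> 1. **Input:** $T$, $\mathbf x_1$, $R\ge0$, $\eta>0$, $\beta\in(0,1]$.
> 2. For $t=1,\dots,T$:
>    - Draw $\mathbf g_t=\mathbf g(\mathbf x_t;\xi_t)$.
>    - Set $\mathbf v_t=\mathbf g_1$ if $t=1$, and $\mathbf v_t=(1-\beta)\mathbf v_{t-1}+\beta\mathbf g_t$ otherwise.
>    - Draw $\mathbf s_t=\mathrm S_R(\mathbf v_t)$ and set $\mathbf x_{t+1}=\mathbf x_t-\eta\mathbf s_t$.
> 3. Return $\mathbf x_\tau$, with $\tau$ uniform on $\{1,\dots,T\}$.

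**Theorem 3.2.** *Let Assumptions 1–3 hold and $R>0$. Put $V^2=2L\Delta+\sigma^2$ and*
$$\mathcal E=\frac{\Delta}{\eta T}+\frac{L\eta d}{2}+\frac{\beta\sigma^2}{R}+\frac{\min\{V\sqrt d,\ V^2/R\}}{\beta T}.$$
*Then Algorithm 1 satisfies*
$$\mathbb E\|\nabla f(\mathbf x_\tau)\|\le\mathcal E+\sqrt{R\mathcal E}+\frac{L\eta}{\beta}\sqrt{\min\{d,\mathcal E/R\}}+L\eta\sqrt{\frac d\beta}+\sigma\sqrt\beta+\frac{\sigma}{\beta T}.$$

Setting the radius equal to the target accuracy removes $d$ from the leading term.

**Corollary 3.3.** *Suppose also that $\sigma^2\le L\Delta$ and $T\ge d$, and let*
$$\epsilon=\left(\frac{L\Delta\sigma^2}{T}\right)^{1/4}+\left(\frac{dL\Delta}{T}\right)^{1/2}.$$
*With $R=\epsilon$, $\beta=L\Delta/(T\epsilon^2)$ and $\eta=\beta\epsilon/L$, Algorithm 1 satisfies $\mathbb E\|\nabla f(\mathbf x_\tau)\|\lesssim\epsilon$.*

To compare radii, call $(\eta,\beta,T)$ *accurate* if $\mathbb E\|\nabla f(\mathbf x_\tau)\|\le\epsilon$ on every instance. Let $T_\epsilon(R)$ be the smallest $T$ that belongs to an accurate triple.

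**Theorem 3.4.** *If $d\epsilon^2\le\sigma^2\le L\Delta$, then for every $R\ge0$,*
$$T_\epsilon(R)\lesssim\frac{L\Delta\sigma^2}{\epsilon^4}\,\Lambda(R),\qquad
\Lambda(R)=\max\left\{1,\ \frac{dR^2}{\sigma^2},\ \min\Big\{\Big(\frac\epsilon R\Big)^{3/2},\frac{\sqrt d\,\epsilon}{R},d^2\Big\}\right\}.$$

**Remark:** The values $\Lambda(0)=d^2$ and $\Lambda(G)=\max\{1,dG^2/\sigma^2\}$ recover the Euclidean guarantees that Jiang et al. (2025) give for Signum and for MVSM-v2 with one worker.

**Source of the improvement.** The usual analysis compares $\operatorname{sign}(\mathbf v_t)$ with $\operatorname{sign}(\nabla f(\mathbf x_t))$ and pays for the estimation error in the $l_1$-norm. We instead bound the momentum itself, using a kinetic energy whose gradient is $\phi$. Such energies appear in Maddison et al. (2018) and Chen et al. (2024). Since $\phi$ is $1/R$-Lipschitz, the noise contributes only $\beta\sigma^2/R$, with no factor of $d$. A small momentum also makes most coordinates diffuse instead of drifting, so old gradients remain useful for longer.

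## 4 Sharpness of the Rates

We treat the deterministic sign first and positive radii afterwards.

### 4.1 The Deterministic Sign

Here we allow Signum any *schedule*: a sequence, fixed in advance, of learning rates $\eta_t>0$, momentum parameters $\beta_t\in(0,1]$ and batch sizes $B_t\ge1$. At step $t$, the vector $\mathbf g_t$ is the mean of $B_t$ oracle calls.

**Theorem 4.1.** *There are absolute constants $c,C_0>0$ with the following property. Let $d\ge15$, $\sigma>0$ and $C_0\epsilon^2\le L\Delta$. For every schedule with*
$$N:=\sum_{t=1}^TB_t\le c\,\frac{dL\Delta}{\epsilon^2}\left(1+\frac{d\sigma^2}{\epsilon^2}\right),$$
*there is an instance on which, with probability at least $1/2$, every point $\mathbf x$ in the convex hull of Signum's iterates $\mathbf x_1,\dots,\mathbf x_T$ satisfies $\|\nabla f(\mathbf x)\|_\infty\ge4\epsilon$.*

**Remark:** In particular, $T_\epsilon(0)\gtrsim d^2L\Delta\sigma^2\epsilon^{-4}$. Selecting the best iterate or averaging the iterates does not help. The upper bound of Jiang et al. (2025) is in the $l_1$-norm and this lower bound is in the $l_\infty$-norm, so together they determine the rate for every $p\in[1,\infty]$.

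**Idea of the proof.** One coordinate has slope $4\epsilon$ and always descends. The others have slopes $\mathcal O(\epsilon/d)$ and form a ratchet that climbs fast enough to cancel this progress. A block of coordinates moves through a periodic potential, and a second block raises the potential behind it. This resembles the feedback staircase of Toyabe et al. (2010).

The ratchet climbs in either direction of motion and loses only $\mathcal O(\epsilon^2/(Ld))$ when the first block reverses. Signum can reverse that block only after seeing one of its derivatives, which takes about $d\sigma^2/\epsilon^2$ samples.

### 4.2 Randomized Signs

**Theorem 4.2.** *There is an absolute constant $C_0$ such that, if $d\ge15$ and $C_0d\epsilon^2\le\sigma^2\le L\Delta$, then for every $R>0$,*
$$T_\epsilon(R)\gtrsim\frac{L\Delta\sigma^2}{\epsilon^4}\max\left\{1,\ \frac{dR^2}{\sigma^2},\ \min\Big\{\frac\epsilon R,\,d\Big\}^{3/2}\right\}.$$

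**Remark:** This matches Theorem 3.4 whenever $R\ge\epsilon/d$. Unlike Theorem 4.1, it concerns Algorithm 1 as written, with constant parameters and a uniformly chosen output.

**Origin of the exponent $3/2$.** Let $k=\epsilon/R\in[1,d]$. About $k$ coordinates can move at full speed while their total slope is only $\epsilon$. Skewed noise can drive them uphill unless $\beta\lesssim\epsilon^2/(k\sigma^2)$. They can also move the iterate by $\eta\sqrt k/\beta$ within one momentum window, which limits the useful learning rate to $\beta\epsilon/(L\sqrt k)$. The two restrictions cost factors of $k$ and $\sqrt k$.

## 5 Conclusion

The radius of the random sign determines how a sign-based momentum method scales with the dimension. In the worst case, the exact sign is $d^2$ times slower than SGD in the Euclidean norm. A radius between $\epsilon$ and $\sigma/\sqrt d$ removes this loss while keeping one-bit updates and a single buffer. We have not determined the exact complexity for $0<R<\epsilon/d$, and our lower bounds do not cover parameters chosen adaptively during the run.

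## A Proof of Theorem 3.2

Write $\nabla_t=\nabla f(\mathbf x_t)$ and $\mathbf n_t=\mathbf g_t-\nabla_t$. Define
$$K(\mathbf v)=\sum_i\int_0^{v_i}\phi(r)\,dr,\qquad D(\mathbf v)=\langle\mathbf v,\phi(\mathbf v)\rangle=\sum_i\min\{|v_i|,\,v_i^2/R\}.$$
The function $K$ is convex, $\nabla K=\phi$, and $0\le K\le D$. Separating the coordinates with $|v_i|>R$ from the others gives
$$\|\mathbf v\|\le D(\mathbf v)+\sqrt{RD(\mathbf v)},\qquad\|\phi(\mathbf v)\|^2\le\min\{d,\,D(\mathbf v)/R\}.\tag{2}$$

We first bound the momentum. Since $\|\mathbf s_t\|^2=d$ and $\mathbf s_t$ has conditional mean $\phi(\mathbf v_t)$, smoothness yields
$$\sum_{t=1}^T\mathbb E\langle\nabla_t,\phi(\mathbf v_t)\rangle\le\frac\Delta\eta+\frac{TL\eta d}{2}.$$
For $t\ge2$ we have $\mathbf g_t=\mathbf v_t+\frac{1-\beta}{\beta}(\mathbf v_t-\mathbf v_{t-1})$. By convexity of $K$,
$$\langle\mathbf g_t,\phi(\mathbf v_t)\rangle\ge D(\mathbf v_t)+\frac{1-\beta}{\beta}\big(K(\mathbf v_t)-K(\mathbf v_{t-1})\big).$$
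The vector $\mathbf v_t-\beta\mathbf n_t$ is determined before $\xi_t$ is drawn. Therefore
$$\mathbb E\langle\mathbf n_t,\phi(\mathbf v_t)\rangle=\mathbb E\langle\mathbf n_t,\phi(\mathbf v_t)-\phi(\mathbf v_t-\beta\mathbf n_t)\rangle\le\frac{\beta\sigma^2}{R}.$$

For $t=1$ we have $\langle\mathbf g_1,\phi(\mathbf v_1)\rangle=D(\mathbf v_1)$. Also $\mathbb E\|\mathbf v_1\|^2\le V^2$, because $\|\nabla_1\|^2\le2L\Delta$. Hence both $\mathbb EK(\mathbf v_1)$ and $\mathbb E\langle\mathbf n_1,\phi(\mathbf v_1)\rangle$ are at most $\min\{V\sqrt d,V^2/R\}$. Summing over $t$ gives
$$\mathbb ED(\mathbf v_\tau)\le\mathcal E.\tag{3}$$

Next we compare $\mathbf v_t$ with $\nabla_t$. We have $\mathbf v_t=\sum_{r\le t}w_{t,r}\mathbf g_r$, where
$$w_{t,1}=(1-\beta)^{t-1},\qquad w_{t,r}=\beta(1-\beta)^{t-r}\quad(2\le r\le t).$$
These weights satisfy $\sum_{r\le j}w_{t,r}=(1-\beta)^{t-j}$, and hence $\sum_rw_{t,r}(t-r)\le1/\beta$. Orthogonality of the noise terms gives $\mathbb E\|\sum_rw_{t,r}\mathbf n_r\|\le\sigma(1-\beta)^{t-1}+\sigma\sqrt\beta$. Thus
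$$\mathbb E\|\mathbf v_\tau-\nabla_\tau\|\le\sigma\sqrt\beta+\frac{\sigma}{\beta T}+\frac LT\sum_{t=1}^T\sum_{r\le t}w_{t,r}\,\mathbb E\|\mathbf x_t-\mathbf x_r\|.\tag{4}$$

The vectors $\mathbf s_j-\phi(\mathbf v_j)$ are martingale differences with second moment at most $d$. It follows that
$$\mathbb E\|\mathbf x_t-\mathbf x_r\|\le\eta\sum_{j=r}^{t-1}\mathbb E\|\phi(\mathbf v_j)\|+\eta\sqrt{d(t-r)}.$$
The last term of (4) is therefore at most $\frac{L\eta}{\beta}\mathbb E\|\phi(\mathbf v_\tau)\|+L\eta\sqrt{d/\beta}$. Combining this with (2), (3) and Jensen's inequality proves the theorem. ∎

## B Proofs of Corollary 3.3 and Theorem 3.4

**Normalization.** Replace $f(\mathbf x)$ by $L\epsilon^{-2}f(\mathbf x_1+\epsilon\mathbf x/L)$. This changes $(\Delta,\sigma,R,\eta)$ into $(L\Delta/\epsilon^2,\ \sigma/\epsilon,\ R/\epsilon,\ L\eta/\epsilon)$. In all remaining proofs we therefore assume
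$$L=\epsilon=1,\qquad\mathbf x_1=\mathbf 0.$$
In this appendix, $\sigma^2\le\Delta$ gives $V^2\le3\Delta$.

**Corollary 3.3.** Here $R=1$ and $\eta=\beta=\Delta/T$, with $\beta d\le1$ and $\beta\sigma^2\le1$. Thus $\mathcal E\le6$. The hypotheses $T\ge d$ and $\sigma^2\le\Delta$ imply $\Delta\ge1/4$, so $\sigma/(\beta T)=\sigma/\Delta\le2$. Every term in Theorem 3.2 is now $\mathcal O(1)$. ∎

**Theorem 3.4.** We have $d\le\sigma^2\le\Delta$. Take $T=\lceil\Delta\sigma^2\Lambda\rceil$ and $\eta=\max\{1,R\}/(\sigma^2\Lambda)$.

*Case $R\ge1$.* Here $\Lambda=\max\{1,dR^2/\sigma^2\}$. With $\beta=1/\sigma^2$,
$$\beta T\ge\Delta,\qquad\mathcal E\le6/R,\qquad\eta/\beta\le R,\qquad\eta\sqrt{d/\beta}\le1.$$
All terms in Theorem 3.2 are $\mathcal O(1)$.

*Case $d^{-3/2}\le R<1$.* Here $\Lambda=R^{-1}\sqrt{\min\{d,1/R\}}$. With $\beta=R/\sigma^2$,
$$\beta T\ge\Delta,\qquad\mathcal E\le5,\qquad\eta/\beta=\min\{d,1/R\}^{-1/2},\qquad\eta\sqrt{d/\beta}\le\sqrt{d\beta}\le1.$$
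Again all terms are $\mathcal O(1)$.

*Case $0\le R<d^{-3/2}$.* Here $\Lambda=d^2$, and we follow the argument of Jiang et al. (2025). Apply the inequality $\langle\nabla_t,\operatorname{sign}(\mathbf a)\rangle\ge\|\nabla_t\|_1-2\|\nabla_t-\mathbf a\|_1$ to $\mathbf a=\mathbf v_t+R\mathbf u_t$. Use (4), which also holds for $R=0$, with $\|\mathbf x_t-\mathbf x_r\|\le\eta\sqrt d\,(t-r)$. Smoothness then gives
$$\mathbb E\|\nabla_\tau\|_1\le\frac\Delta{\eta T}+\frac{\eta d}2+2dR+2\sqrt d\left(\sigma\sqrt\beta+\frac\sigma{\beta T}+\frac{\eta\sqrt d}{\beta}\right).$$
This is $\mathcal O(1)$ for $\beta=1/(d\sigma^2)$.

In the original units, we have reached accuracy $C\epsilon$ for an absolute constant $C\ge1$. Applying this with $\epsilon/C$ in place of $\epsilon$ changes $T$ only by a constant factor. ∎

## C Proof of Theorem 4.1

We begin with a lemma that is also used in Appendix D. Call a function $W$ *admissible* if $W(\mathbf 0)=0$, $\nabla W$ is $\frac12$-Lipschitz, $\|\nabla W\|^2\le\Delta/2$ everywhere, and $W$ comes with an oracle satisfying Assumption 3. It need not be bounded below.

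**Lemma C.1.** *For every admissible $W$, there is an instance whose objective, gradient and oracle agree with those of $W$ on $\{W\ge-\Delta/2\}$.*

*Proof.* Define $\Gamma$ by $\Gamma(0)=0$ and $\Gamma'(w)=\max\{0,\min\{1,w/\Delta+3/2\}\}$. Let $f=\Gamma\circ W$, and multiply the oracle by $\Gamma'(W)\in[0,1]$. Then $f\ge-\Delta$, and $\nabla f$ has Lipschitz constant at most $\frac12+\sup\|\nabla W\|^2/\Delta\le1$. ∎

It therefore suffices to run the algorithm on $W$ and show that it stays in $\{W\ge-\Delta/2\}$.

**The function.** Let $k=2\lfloor(d-1)/6\rfloor$, so that $k\ge d/5$. Reserve one coordinate $y$ and three disjoint blocks of $k$ coordinates. Let $z,a,b$ be the three block sums divided by $\kappa$, an absolute constant fixed below. If a whole block moves in one direction at step $t$, its variable changes by $\delta_t=k\eta_t/\kappa$.

Call step $t$ *short* if $\delta_t\le1$, and *long* otherwise. Let $\mathcal B$ be the set of partial sums of the lengths $\delta_t$ of the long steps, including $0$. Distinct points of $\mathcal B$ are more than $1$ apart.

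Fix three smooth functions:

- $\chi$, with $|\chi|\le1$, $\chi=1$ on $[-4,4]$, and $\chi(z+10)=-\chi(z)$;
- $\rho$, nondecreasing, with $\rho=0$ on $[0,1]$ and $\rho(a+2)=\rho(a)+1$;
- $\varphi$, supported in $[-\frac12,\frac12]$, with $\varphi(0)=0$ and $\varphi'(0)=1$.

Define
$$\psi(a)=-\int_0^a(-1)^{\lfloor r/2\rfloor}\rho'(r)\,dr,\qquad\Phi(b)=b-\sum_{b'\in\mathcal B}\varphi(b-b'),$$
$$F=\rho(a)+\psi(a)\chi(z)+2\Phi(b),\qquad W=4y+HF,\qquad H=\frac{124\kappa}{k}.$$
The function $\psi$ is smooth and takes values in $[-1,0]$. The gradient and Hessian of $F$ in $(z,a,b)$ are bounded by an absolute constant $C_F$.

Choose $\kappa=248C_F$. Then $\|\nabla^2W\|\le HC_Fk/\kappa^2=\frac12$. Every partial derivative of $W$ in the three blocks has magnitude at most $124C_F/k$. Thus $\|\nabla W\|^2\le\Delta/2$ when $C_0$ is large.

Call $n=\lfloor a/2\rfloor$ the *stage*. Say that $a$ is *resting* if $a\in[2n,2n+1]$. The *centers* of stage $n$ are the points of $10n+20\mathbb Z$. Since
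$$\partial_aF=\rho'(a)\big(1-(-1)^n\chi(z)\big),$$
we have $\partial_aF=0$ whenever $a$ is resting or $z$ is within $4$ of a center of the current stage. For $b\in\mathcal B$, we have $\partial_bF=0$ and $\Phi(b)=b$.

**The intended motion.** Call time $t$ *clear* if there is $t'\in[t,T]$ such that the steps $t,\dots,t'$ are all short and have total length at least $2$. At step $t$, each of $a$ and $b$ will either advance by $\delta_t$ or stay fixed, as follows:

- $b$ advances exactly when the step is long.
- $a$ advances when it is not resting. When it is resting, it advances exactly if $t$ is clear and $z_t$ is within $2$ of a center of the current stage.

**Lemma C.2.** *Suppose these rules are followed and $|z_{r+1}-z_r|=\delta_r$ at all steps $r<t$. Then:*

1. *$\partial_aF=\partial_bF=0$ at time $t$.*
2. *The stage increases during any stretch of consecutive short steps before time $t$ that has total length at least $30$ and on which $z$ moves in one direction.*

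*Proof.* For part 1, note that $b_t\in\mathcal B$. Suppose $a_t$ is not resting. Let $t_0<t$ be the last resting time, and let $n$ be the stage at $t_0$. The variable $a$ advanced at all steps $t_0,\dots,t-1$. In particular, $t_0$ is clear and $z_{t_0}$ is within $2$ of a center of stage $n$.

Since $t_0$ is clear, the steps remain short until $a$ reaches $2n+2$. A short step cannot jump over the resting interval $[2n+2,2n+3]$. Hence $a_t<2n+2$, and $|z_t-z_{t_0}|\le a_t-a_{t_0}<2$. So $z_t$ is within $4$ of a center of the current stage.

For part 2, suppose the stage stays equal to $n$. During the first $24$ units of the stretch, $z$ crosses a whole interval of radius $2$ around a center of stage $n$. All times spent in that interval are clear, and the corresponding steps have total length at least $3$. Thus $a$ advances by at least $3$, a contradiction. ∎

**The oracle.** Each call draws independent variables $\zeta\sim\mathrm{Bernoulli}(p)$ and $\zeta'\sim\mathrm{Bernoulli}(q)$. Here $q=1/(4N)$ and $1/p=1+c_1d\sigma^2$, for a small absolute constant $c_1$.

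- The derivative in $y$ is exact. Hence $y_t=-\sum_{r<t}\eta_r$, and the query point determines $t$.
- All derivatives in the $z$-block are multiplied by $\zeta/p$. Their total variance is $\mathcal O((1/p-1)/k)$, which is at most $\sigma^2/2$ for small $c_1$.
- In the $a$- and $b$-blocks, the oracle adds $(1-\zeta'/q)\boldsymbol\mu(\mathbf x)$ to the true derivatives.

To define $\boldsymbol\mu$, choose positive numbers $\mu_1,\dots,\mu_T$ with $\mu_{t-1}<\beta_t\mu_t$ and $2k\mu_T^2/q\le\sigma^2/2$. Suppose the query has $y=y_t$. On a block that the rules tell to advance, every entry of $\boldsymbol\mu$ is $-\mu_t$. On a block that should stay fixed, half of the entries are $\mu_t$ and half are $-\mu_t$. For all other values of $y$, set $\boldsymbol\mu=\mathbf 0$. This oracle satisfies Assumption 3, so $W$ is admissible.

**The run.** By a union bound and Markov's inequality, with probability at least $1/2$ no call has $\zeta'=1$ and at most $4pN$ calls have $\zeta=1$. We work on this event.

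All coordinates of the $z$-block receive identical estimates, so $|z_{t+1}-z_t|=\delta_t$. We show by induction that the rules are followed, and that the momentum entries in the other two blocks have magnitude at most $\mu_t$ at time $t$. By Lemma C.2(1), their estimates at time $t$ equal $\boldsymbol\mu(\mathbf x_t)$. Since $\beta_t\mu_t>\mu_{t-1}$, each new momentum entry has the sign of its estimate and magnitude at most $\mu_t$. This produces the prescribed move.

Let $Q$ be the number of direction changes of $z$. At a step with no call having $\zeta=1$, the momentum of the $z$-block is multiplied by $1-\beta_t$, so it keeps its sign or becomes zero. Consequently $Q\le8pN$.

Fix $t$, and let $S_t$ be the total length of the short steps before $t$. The long steps before $t$ have total length $b_t$, so there are at most $b_t$ of them. The short steps therefore form at most $b_t+Q+1$ maximal stretches on which $z$ moves in one direction.

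Cut each stretch into pieces of length in $[30,31]$ and a remainder of length less than $30$. By Lemma C.2(2), the stage at time $t$ is at least $S_t/31-b_t-Q-1$. Hence
$$F(z_t,a_t,b_t)\ge\frac{S_t+b_t}{31}-Q-2.$$
Since $4y_t=-H(S_t+b_t)/31$, we obtain $W(\mathbf x_t)\ge-H(Q+2)$.

Finally, $F$ differs from the linear function $a/2+2b$ by $\mathcal O(1)$. On the whole convex hull of the iterates, it follows that
$$W\ge-H\big(8pN+\mathcal O(1)\big).$$
We have $H\lesssim1/d$ and $pN\lesssim c\,d\Delta$. Thus $W\ge-\Delta/2$ there, if $c$ is small and $C_0$ is large. The instance from Lemma C.1 has $\partial_yf=4$ at all these points. ∎

## D Proof of Theorem 4.2

After normalization, $C_0d\le\sigma^2\le\Delta$. Fix $R>0$ and an accurate triple $(\eta,\beta,T)$, and put $\gamma=\eta/R$. We derive necessary conditions on this triple by testing it on several instances.

By Lemma C.1, accuracy implies the following statement.

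> **(★)** For no admissible $W$ does the run satisfy, with probability at least $1/2$, both $\min_{t\le T}W(\mathbf x_t)\ge-\Delta/2$ and $\frac1T\sum_t\|\nabla W(\mathbf x_t)\|>2$.

Every $W$ below has partial derivatives of size $\mathcal O(1)$. The condition $\|\nabla W\|^2\le\Delta/2$ therefore holds for large $C_0$.

**Lemma D.1.** *We have $T\ge2$, and for every integer $1\le h\le T/2$,*
$$\eta\sqrt{dh}\lesssim1+\gamma h\min\{1,\beta T\}.\tag{5}$$
*Moreover, $\lceil1/\gamma\rceil\le T/2$ and*
$$\eta\sqrt d\le4,\qquad\eta T\gtrsim\Delta\max\{1,R\},\qquad\eta Rd\lesssim1.\tag{6}$$

*Proof.* Let $y$ be one coordinate. Applying (★) to $W=4y$ shows that $T\ge2$.

Run the algorithm on $f=\frac12\|\mathbf x\|^2$ with exact gradients. Accuracy gives $\sum_t\mathbb E\|\mathbf x_t\|\le T$. Summing $\eta\sqrt d\le\|\mathbf x_t\|+\|\mathbf x_{t+1}\|$ over $t<T$ gives $\eta\sqrt d\le4$. Since $\mathbf v_1=\mathbf 0$, we also have $\sum_t\mathbb E\|\mathbf v_t\|\le T\min\{1,\beta T\}$.

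Consider the identity
$$\eta\sum_{r=t}^{t+h-1}\operatorname{sign}(\mathbf u_r)=\mathbf x_t-\mathbf x_{t+h}+\eta\sum_{r=t}^{t+h-1}\big(\operatorname{sign}(\mathbf u_r)-\mathbf s_r\big).$$
The left side has expected $l_1$-norm $\gtrsim\eta d\sqrt h$. On the right,
$$\mathbb E\|\operatorname{sign}(\mathbf u_r)-\mathbf s_r\|_1=\mathbb E\|\phi(\mathbf v_r)\|_1\le\frac{\sqrt d}{R}\,\mathbb E\|\mathbf v_r\|.$$
Averaging over $t\le T-h$ and dividing by $\sqrt d$ proves (5).

Return to $W=4y$, with exact gradients. If $R\le4$, then $W$ falls by exactly $4\eta$ per step, and (★) gives $\eta T\gtrsim\Delta$. If $R>4$, then $W(\mathbf x_{t+1})$ equals $-16\gamma t$ plus a martingale of variance at most $16\eta^2t$. Kolmogorov's inequality and (★) give
$$16\gamma T+8\eta\sqrt T\ge\Delta/2.$$
By (5), $\eta\sqrt T\lesssim1+\gamma T$. Since $\Delta$ is large, $\gamma T\gtrsim\Delta$. This proves the second bound in (6).

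Both $T$ and $\gamma T$ are now $\gtrsim\Delta$, so $\lceil1/\gamma\rceil\le T/2$. If $\gamma\le1$, then (5) with $h=\lceil1/\gamma\rceil$ gives $\eta Rd\lesssim1$. If $\gamma>1$, then $\eta Rd\le\eta^2d\le16$. ∎

Next we construct a block of coordinates that moves uphill. Let $C_1=3\cdot10^4$.

**Lemma D.2.** *Let $A>0$, $B=\max\{A,R\}$, and $C_1kAB\le\beta\sigma^2$. The function $W_0=A\sum_{i=1}^kx_i$ has an oracle satisfying Assumption 3 such that, with probability at least $1/2$,*
$$W_0(\mathbf x_{t+1})\ge\frac{\eta kA^2}{4B}\,t-3\eta B\qquad\text{for all }t\le T.$$

*Proof.* Put $\alpha=A/B$ and $p=\alpha\beta/3072$. Report all $k$ derivatives as $-2A+3A\zeta/p$, using a common $\zeta\sim\mathrm{Bernoulli}(p)$. This estimate is unbiased, with total variance at most $9kA^2/p\le\sigma^2$.

The common momentum entry is $v_t=-2A+\frac{3A}{p}\sum_rw_{t,r}\zeta_r$. For $u\ge0$,
$$\phi(-2A+u)\le-\alpha+\min\{2,\,2u/B\}.$$
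For $A\le R$, this follows from monotonicity and the Lipschitz bound on $\phi$. For $A>R$, the left side equals $-1$ when $u\le A$, and the right side equals $1$ otherwise. Using subadditivity and $\min\{a,b\}\le\sqrt{ab}$, we get
$$\phi(v_t)\le-\alpha+\sum_{r\le t}\zeta_r\sqrt{12\alpha w_{t,r}/p}.$$

The running means of the $\zeta_r$ form a backward martingale. By Doob's inequality, with probability at least $3/4$ we have $\sum_{r\le t}\zeta_r\le4pt$ for all $t\le T$. This event forces $\zeta_1=0$. For $r\ge2$ we have $\sum_{t\ge r}\sqrt{w_{t,r}}\le2/\sqrt\beta$. On this event, therefore,
$$\sum_{r\le t}\phi(v_r)\le-\alpha t+4pt\sqrt{\frac{48\alpha}{p\beta}}=-\frac{\alpha t}{2}.$$

Let $Y_t=\sum_{r\le t}\sum_{i\le k}(s_{r,i}-\phi(v_r))$. By Hoeffding's lemma, $\exp(\alpha Y_t/2-\alpha^2kt/8)$ is a supermartingale. With probability at least $3/4$ it never exceeds $4$, and then $Y_t\le\alpha kt/4+3/\alpha$ for all $t$. Substituting both bounds into $W_0(\mathbf x_{t+1})=-\eta A\sum_{r\le t}\sum_is_{r,i}$ proves the lemma. ∎

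We use Lemma D.2 only with $A\le4$, so $3\eta B=\mathcal O(1)$ by (6). The algorithm acts coordinatewise, so adding a function of the other coordinates does not affect this block.

**Lemma D.3.** *We have $\beta\sigma^2\lesssim\max\{R,1/d\}$.*

*Proof.* Suppose $R\ge4$. If $\beta\sigma^2\ge4C_1R$, then Lemma D.2 with $k=1$ and $A=4$ contradicts (★).

Suppose $R<4$. Take $A=\max\{R,32/d\}$ and $k=\lceil16/A\rceil\le d-1$, so that $B=A$ and $16\le kA\le20$. Let $W=W_0+4y$, where $y$ is another coordinate with an exact derivative. If $\beta\sigma^2\ge20C_1A$, then Lemma D.2 applies. Its gain of at least $4\eta$ per step offsets the loss in $4y$, again contradicting (★). ∎

**Lemma D.4.** *Let $R\le1$. Then $T(\eta R+\beta)\gtrsim\Delta$. Moreover, for every integer $m$ with*
$$1\le m\le\min\left\{\frac d{15},\ \frac{\beta\sigma^2}{12C_1R^2}\right\},\tag{7}$$
*we have $T\gtrsim\Delta\sqrt m/\beta$.*

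*Proof.* Let $1\le m\le d/15$ and $\lambda=1/32$. Put $\vartheta=\lambda\eta\sqrt m$, so that $\vartheta\le1/8$ by (6). Put $b=R+8\min\{1,\pi\beta/\vartheta\}$. On coordinates $y,y',z_1,\dots,z_m$, with exact gradients, define
$$W_1=b(y+y')+R\sum_iz_i+\frac8\lambda\sin\big(\lambda(y-y')\big)\sin\Big(\frac\lambda{\sqrt m}\sum_iz_i\Big).$$
Its Hessian has norm at most $16\lambda=\frac12$.

We claim that all $m+2$ coordinates move by $-\eta$ at every step. If this holds before time $t$, then $y_t=y_t'$. The derivatives in the $z_i$ then equal $R$, and those in $y,y'$ equal $b\mp8\sin((t-1)\vartheta)$.

The sine vanishes at $t=1$, and the weights $w_{t,r}\le\beta$ are nondecreasing for $r\ge2$. Summation by parts gives
$$\Big|\sum_rw_{t,r}\sin((r-1)\vartheta)\Big|\le\min\Big\{1,\frac{\beta}{\sin(\vartheta/2)}\Big\}\le\min\Big\{1,\frac{\pi\beta}{\vartheta}\Big\}.$$
Thus every momentum entry is at least $R$, which proves the claim.

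By (6), $T\vartheta\gtrsim\Delta$ is large. The average gradient norm along the run is therefore at least
$$\frac8T\sum_{t=1}^T\sin^2((t-1)\vartheta)\ge4-\frac{4}{T\sin\vartheta}>2.$$
At each step, $W_1$ falls by
$$\eta(2b+mR)\le3m\eta R+512\pi\beta/\sqrt m.$$
Taking $m=1$ in (★) proves the first assertion.

Under (7), add the block of Lemma D.2 with $A=R$ and $k=12m$. This uses $13m+2\le d$ coordinates in total. The block cancels the loss of $3m\eta R$ per step, up to a total error of $\mathcal O(1)$. Now (★) gives $T\beta/\sqrt m\gtrsim\Delta$. ∎

The last condition comes from a noisy quadratic.

**Lemma D.5.** *Let $0<\sigma_0\le\sigma$ satisfy $\beta\sigma_0^2\le\min\{R,R^2\}$. Then $\gamma\sigma_0^2\lesssim1$ or $\eta^2T\lesssim1$.*

*Proof.* Put $\omega=\sqrt{\gamma\beta}$. Let $M$ be a large absolute constant, fixed in Case 2. We may assume $\gamma\sigma_0^2>M$. We may also assume $\omega T>M$, since otherwise (5) gives $\eta\sqrt T\lesssim1+M^2$.

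Let $f$ be half the square of the first coordinate, and add noise uniform on $\{-\sigma_0,0,\sigma_0\}$ to its derivative. Write $x_t,v_t,s_t,n_t$ for first coordinates, and condition throughout on $n_1=0$. Then $x_1=v_1=0$, and accuracy gives $\sum_t\mathbb E|x_t|\le3T$.

The variables $e_t=\phi(v_t)-s_t$ are martingale differences with conditional variance $1-\phi(v_t)^2$. They satisfy
$$\eta\sum_{r=t}^{t+h-1}\phi(v_r)=x_t-x_{t+h}+\eta\sum_{r=t}^{t+h-1}e_r.\tag{8}$$

*Case 1: $\gamma\le M\beta$.* Write $v_t=a_t+b_t$, where $a_t=\sum_rw_{t,r}n_r$ and $b_t=\sum_rw_{t,r}x_r$. Then
$$\mathbb Ea_t^2\le\beta\sigma_0^2\le R,\qquad\sum_t\mathbb E|b_t|\le3T,\qquad|R\phi(v_t)-a_t|\le|b_t|+\frac{a_t^2}{4R}.$$
Take $h=\lceil1/\gamma\rceil$ and average (8) over $2\le t\le T/2$. For some such $t$,
$$\gamma\,\mathbb E\Big|\sum_{r=t}^{t+h-1}a_r\Big|\lesssim1+\gamma h+\eta\sqrt h\lesssim1.$$
The last step uses $\gamma h\le1+M$, $\eta^2h\le\eta^2+\eta R$, and (6).

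For $t\le j<t+h$, the coefficient of $n_j$ in this sum is $1-(1-\beta)^{t+h-j}$. At least $h/2$ of these coefficients are at least $1-e^{-1/(2M)}$. By Khintchine's inequality for bounded symmetric variables, the left side is $\gtrsim\gamma\sigma_0\sqrt h\ge\sigma_0\sqrt\gamma$. Hence $\gamma\sigma_0^2\lesssim1$.

*Case 2: $\gamma>M\beta$.* In this case, implicit constants do not depend on $M$. Set
$$p_t=\frac{\gamma v_t}{\omega},\qquad P=\frac\eta\omega,\qquad q_t=\max\{-P,\min\{P,p_t\}\},\qquad\nu^2=\eta^2+\omega^2\sigma_0^2.$$
The recursion becomes
$$p_t=(1-\beta)p_{t-1}+\omega(x_t+n_t),\qquad x_{t+1}=x_t-\omega q_t+\eta e_t.\tag{9}$$
Our hypotheses give $P^2=\gamma R^2/\beta\ge\gamma\sigma_0^2>M$. Together with (6), they also give
$$\omega\le\frac4{\sqrt M},\qquad\frac\beta\omega\le\frac1{\sqrt M},\qquad\frac1{\omega T}\le\frac1M,\qquad\frac{\nu^2}{\omega P^2}\le\omega+\frac\omega\gamma\le\frac5{\sqrt M}.\tag{10}$$

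We first show that $q_t$ is small on average. Take $h=\lceil1/\omega\rceil$. For large $M$, we have $1\le\omega h\le2$, $\beta h\le\frac12$ and $h\le T/2$. Multiplying $p_t$ by a factor $\theta\in[0,1]$ changes its clipped value by at most $(1-\theta)|q_t|$. Thus (9) gives, for $t\le r<t+h$,
$$\mathbb E|q_r-q_t|\le\frac12\mathbb E|q_t|+\omega\sum_{j=t+1}^{t+h}\mathbb E|x_j|+\omega\sigma_0\sqrt h.$$
The left side of (8) equals $\omega\sum_rq_r$. Comparing it with $\omega hq_t$, we find
$$\frac12\mathbb E|q_t|\le\mathbb E|x_t|+\mathbb E|x_{t+h}|+\omega\sum_{j=t+1}^{t+h}\mathbb E|x_j|+2\nu\sqrt h.$$
Summing over $t$ yields
$$\sum_{t\le T/2}\mathbb E\big(|x_t|+|q_t|\big)\lesssim T\big(1+\nu/\sqrt\omega\big).\tag{11}$$

We now show that the noise accumulates. Let $Z_t=(x_t,p_{t-1})$, and define
$$\|(x,p)\|_\omega^2=x^2+p^2+\omega xp,\qquad U(x,p)=\big(x-\omega(p+\omega x),\ p+\omega x\big).$$
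Expansion shows that $U$ preserves $\|\cdot\|_\omega$. This norm is equivalent to the Euclidean norm with absolute constants, and it is at most $|x|+|p|$.

Let $X=C_2(1+\nu/\sqrt\omega)$, where the absolute constant $C_2\ge3$ is chosen below, before $M$. By (10), $X/P$ and $\nu/X$ tend to $0$ as $M\to\infty$. Hence, for large $M$, the bound $\|Z_t\|_\omega\le10X$ implies $|p_t|\le P/2$. In that event, (9) reads
$$Z_{t+1}=UZ_t+Y_t-\beta p_{t-1}(-\omega,1),\qquad Y_t=\omega n_t(-\omega,1)+\eta e_t(1,0).$$
Both displayed direction vectors have unit $\omega$-norm. Conditionally on the history before step $t$,
$$\mathbb EY_t=0,\qquad\|Y_t\|_\omega\le3\nu\le X,\qquad\mathbb E\|Y_t\|_\omega^2\ge\tfrac23\nu^2.$$

Fix a smooth function $\Psi_0$ that equals the identity on $[0,4]$ and is constant on $[9,\infty)$. Let $\Psi(Z)=\Psi_0(\|Z\|_\omega^2/X^2)$. This function is bounded and invariant under $U$. Its gradient is $\mathcal O(1/X)$ and its Hessian is $\mathcal O(1/X^2)$. The conditional mean of $\Psi(Z_{t+1})-\Psi(Z_t)$ therefore satisfies the following bounds.

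- If $\|Z_t\|_\omega\le X$, it is at least $\frac23\nu^2/X^2-C\beta$, because $\Psi$ is quadratic on the ball of radius $2X$.
- If $X<\|Z_t\|_\omega\le10X$, it is at least $-C\nu^2/X^2-C\beta$, by Taylor's theorem.
- If $\|Z_t\|_\omega>10X$, it is zero. Indeed, (9) gives $\|Z_{t+1}-Z_t\|_\omega\lesssim\omega\|Z_t\|_\omega+\nu$, so $\|Z_{t+1}\|_\omega\ge3X$ for large $M$.

Since $X\le P$, the event $\|Z_t\|_\omega>X$ implies $|x_t|+|q_{t-1}|\ge X$. By (11) and Markov's inequality, its average probability over $2\le t\le T/2$ is $\mathcal O(1/C_2)$. Choose $C_2$ so large that the averaged increments of $\Psi$ are at least $\frac13\nu^2/X^2-C\beta$. Since $\Psi$ is bounded, summing them gives
$$\nu^2\lesssim\Big(1+\frac{\nu^2}{\omega}\Big)\Big(\beta+\frac1T\Big).$$
For large $M$, (10) lets us absorb the term containing $\nu^2/\omega$ into the left side. We conclude that
$$\eta^2+\beta\gamma\sigma_0^2=\nu^2\lesssim\beta+1/T.$$
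If $\beta\ge1/T$, then $\gamma\sigma_0^2\lesssim1$. Otherwise $\eta^2T\lesssim1$. ∎

**Completing the proof.**

*Suppose $R\ge1$.* By (6), $\eta T\gtrsim\Delta R$ and $\eta\lesssim1/(dR)$, so $T\gtrsim\Delta dR^2$. By Lemma D.3, we may apply Lemma D.5 with $\sigma_0$ equal to a small constant multiple of $\sigma$. Its first alternative gives $T\gtrsim\Delta/\gamma\gtrsim\Delta\sigma^2$. Its second gives
$$T\gtrsim(\eta T)^2\gtrsim\Delta^2\ge\Delta\sigma^2.$$
Thus $T\gtrsim\Delta\max\{\sigma^2,dR^2\}$, as required.

*Suppose $R<1$.* Put $\bar R=\max\{R,1/d\}$. We must show that $T\gtrsim\Delta\sigma^2\bar R^{-3/2}$.

If some integer satisfies (7), take the largest one. Lemmas D.4 and D.3 give
$$T\gtrsim\Delta\min\left\{\frac{\sqrt d}{\beta},\ \frac{\sigma}{R\sqrt\beta}\right\}\gtrsim\Delta\sigma^2\min\left\{\frac{\sqrt d}{\bar R},\ \frac1{R\sqrt{\bar R}}\right\}\ge\frac{\Delta\sigma^2}{\bar R^{3/2}}.$$

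Otherwise $\beta\sigma^2\lesssim R^2$, and we use the first assertion of Lemma D.4. If $\beta\ge\eta R$, it gives $T\gtrsim\Delta/\beta\gtrsim\Delta\sigma^2/R^2$. If $\beta<\eta R$, it gives $\eta T\gtrsim\Delta/R$. In the latter case, apply Lemma D.5 with $\sigma_0$ a small constant multiple of $\sigma$. Its two alternatives give, respectively,
$$T\gtrsim\frac{\Delta}{\gamma R^2}\gtrsim\frac{\Delta\sigma^2}{R^2}\qquad\text{and}\qquad T\gtrsim(\eta T)^2\gtrsim\frac{\Delta^2}{R^2}\ge\frac{\Delta\sigma^2}{R^2}.$$
Since $R^{-2}\ge\bar R^{-3/2}$, the required bound holds in every case. Undoing the normalization proves Theorem 4.2. ∎
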